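# Worst-case iteration bounds for generalized inverse algorithms on switching functions

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Realizing a switching function of $r$ variables by one threshold element amounts to solving $N$ linear inequalities

$$Aw>0. \tag{1}$$

Each specified input $x\in\{-1,1\}^r$, with output $f(x)=\pm1$, contributes the row $f(x)(1,x_1,\dots,x_r)$. The table is *complete* if $N=2^r$.

The algorithm of Ho and Kashyap [1] fits $Aw$ to a positive vector $b$ by least squares and raises the components of $b$ that the fit exceeds. Geary and Li [2] replaced its quadratic criterion function by a steeper one based on the hyperbolic cosine. They gave two step rules, one limited by the curvature of the criterion and one that is optimum along the search direction. With the second they reported savings by factors of twenty or more.

This paper asks how much any choice of criterion function can gain in the worst case. Arithmetic is exact, and the initial vector $b$ has equal components, as in the examples of [2]. The main results are the following.

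1. With the curvature-limited step, there is a complete table on which every criterion function needs at least $r^r2^{-O(r)}$ iterations. This equals $N^{\log_2\log_2N-O(1)}$, so it is not polynomial even in the length of the table.
2. With the optimum step, the same lower bound holds on an incomplete table with only $r+3$ entries.
3. Both bounds are sharp up to a factor $2^{O(r)}$. The original quadratic criterion already attains them.

The lower bounds allow the criterion to change at every iteration and to depend on the problem. They count an iterate as successful as soon as it satisfies (1), however small its margin. It will also be shown that some restriction on the step is necessary, and that the multiclass algorithm of [2] can reject a separable table.

The closest earlier lower bounds concern other algorithms. Goffin [3] and Telgen [4] showed that the relaxation method is not polynomial on general rational data. The zigzag between nearly parallel lines in Theorem II is the mechanism familiar from such examples. Exponential bounds for perceptron rules are also known [5,6]. Håstad [7] constructed threshold functions needing integer weights $r^{r/2}2^{-O(r)}$, and the extension of his construction by Alon and Vũ [8] is used below. I know of no earlier superpolynomial bound for generalized inverse algorithms on switching functions.

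Large integer weights do not by themselves give such a bound. The iterates are real vectors, and a short real vector may lie in a very thin cone of solutions. The main new step, Lemma 1, excludes this on a suitable table. It shows that under limited steps no weight of a relevant variable ever falls below its initial size.

## FORMULATION OF THE ALGORITHMS

Let $A^\#$ be the generalized inverse of $A$. Then $P=AA^\#$ and $Q=I-P$ are orthogonal projections. All algorithms considered have the form

$$
\begin{cases}
b(0)=\beta\mathbf 1,\quad \beta>0,\\
w(k)=A^\#b(k),\\
y(k)=Aw(k)-b(k)=-Qb(k),\\
b(k+1)=b(k)+\Delta(k),
\end{cases}\tag{2}
$$

where $\mathbf 1$ is the vector of ones and

$$\Delta_i(k)\ge0,\qquad \Delta_i(k)=0\ \text{ if }y_i(k)\le0. \tag{3}$$

Let $T$ be the first $k$ with $Aw(k)>0$, and put $T=\infty$ if there is none. Norms are Euclidean, and $y_+,y_-$ denote the positive and negative parts of $y$.

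Put $V(k)=\|y(k)\|^2$. Since $y(k+1)=y(k)-Q\Delta(k)$ and $Qy(k)=y(k)$, one has

$$V(k)-V(k+1)=2\Delta^ty-\|Q\Delta\|^2=\sum_i\Delta_i(2y_i-\Delta_i)+\|P\Delta\|^2. \tag{4}$$

*Limited steps.* A step is called limited if $\Delta_i(k)=\psi_k(y_i(k))$ for all $i$, where $\psi_k$ vanishes on $(-\infty,0]$ and

$$0\le\psi_k(t)-\psi_k(s)\le2(t-s)\qquad\text{for }s\le t. \tag{5}$$

This covers every smooth convex criterion $\sum_iJ(y_i)$ with minimum at zero, provided the step length is at most $2/\max J''$ over the range of the current residuals and zero. The Ho-Kashyap algorithm has $\psi_k(t)=2pt_+$ with $0<p\le1$. Equations (14) and (15) of [2] correspond to

$$\psi_k(t)=\frac{2\sinh\min(t_+,y_{\max})}{\cosh y_{\max}},\qquad y_{\max}=\max_i|y_i(k)|.$$

Both satisfy (5).

*Optimum steps.* A step is called optimum if $\Delta=ph$, where $h$ is any nonzero vector satisfying the conditions in (3), and $p$ minimizes $V(k+1)$:

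$$p=\frac{h^ty}{\|Qh\|^2}. \tag{6}$$

The denominator is nonzero because $(Qh)^ty=h^ty>0$. For $h_i=\sinh y_i+|\sinh y_i|$, this is equation (26) of [2].

*An ill-conditioned matrix.* Alon and Vũ [8] proved that for every $m$ there is a nonsingular $m\times m$ matrix $H$ with entries $\pm1$ whose inverse has an entry of absolute value at least $m^{m/2}2^{-O(m)}$.

Choose a row vector $u\in\{-1,1\}^m$ that agrees in sign with the column of $H^{-1}$ containing that entry, and put $\alpha=uH^{-1}$. After changing the signs of some rows $H_i$, one has

$$u=\sum_{i=1}^m\alpha_iH_i,\qquad \alpha_i\ge0,\qquad K=\max_i\alpha_i\ge m^{m/2}2^{-O(m)}. \tag{7}$$

Changing the signs of the first column of $H$ and of $u_1$ preserves (7), so assume $u_1=-1$. Throughout, $m$ is large enough that $K\ge20m$.

## THEOREM I

In this section the table is complete. Then $A^tA=NI$, and

$$w_j(k)=\frac1N\sum_x f(x)\,b_x(k)\,x_j. \tag{8}$$

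Divide the cube into its $N/2$ edges in direction $j$. An edge is *pivotal* if $f$ differs at its two ends. Let $\pi_j$ be the fraction of these edges that are pivotal.

*Lemma 1:* Let $f$ be nondecreasing in $x_j$ and depend on $x_j$. If all steps of (2) are limited, then

$$w_j(k)\ge w_j(0)=\beta\pi_j\qquad\text{for all }k.$$

*Proof:* Write $\pi=\pi_j$. For an edge $e$ with ends $x,x'$, where $x_j=1$ and $x'_j=-1$, put

$$z_e=\tfrac12\,[f(x)b_x-f(x')b_{x'}].$$

By (8), $w_j$ is the mean of the numbers $z_e$.

On a pivotal edge, $z_e=(b_x+b_{x'})/2$. This starts at $\beta$ and never decreases.

On any other edge, $f(x)=f(x')=\sigma$ for some sign $\sigma$. Then $z_e$ starts at $0$, and

$$y_x-y_{x'}=2\sigma(w_j-z_e).$$

By (5), $\Delta_x-\Delta_{x'}=\theta(y_x-y_{x'})$ for some $\theta\in[0,2]$ depending on $e$ and $k$. Hence

$$z_e(k+1)=z_e(k)+\theta\,[w_j(k)-z_e(k)]. \tag{9}$$

Let $\mu(k)$ be the mean of $z_e(k)$ over the pivotal edges. Form $\bar z(k)$ from $z(k)$ by replacing every pivotal entry with $\mu(k)$. Its mean is still $w_j(k)$. Let $s(k)$ be its standard deviation under the uniform distribution on edges. The indicator $\chi$ of the pivotal edges has standard deviation $d=\sqrt{\pi(1-\pi)}$. It will be shown that

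$$s(k)\le\mu(k)\,d. \tag{10}$$

Equality holds at $k=0$, where $\bar z=\beta\chi$. Pass from $\bar z(k)$ to $\bar z(k+1)$ in two stages.

First apply (9) to the nonpivotal entries. Since $|1-\theta|\le1$, no entry moves farther from the old mean. The standard deviation is the least root mean square distance from a constant, so it does not increase.

Next add $[\mu(k+1)-\mu(k)]\chi$. The coefficient is nonnegative. By the triangle inequality, the standard deviation increases by at most $[\mu(k+1)-\mu(k)]d$. This proves (10).

The covariance of $\bar z$ and $\chi$ is $\pi(\mu-w_j)$. The Cauchy-Schwarz inequality and (10) give

$$\pi(\mu-w_j)\le sd\le\mu\pi(1-\pi).$$

Therefore $w_j\ge\pi\mu\ge\pi\beta=w_j(0)$. ∎

*Theorem I:* Consider algorithm (2) on a complete table, with any $\beta>0$ and any sequence of limited steps.

1) Let $f$ be a threshold function that is nondecreasing in $x_j$ and depends on $x_j$. If every solution of (1) satisfies $\|w\|\ge\rho w_j$, where $\rho>0$, then

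$$T+1\ge(\pi_j\rho)^2. \tag{11}$$

2) For every sufficiently large $r$ there is one threshold function of $r$ variables on which all such algorithms have $T\ge r^r2^{-O(r)}$.

*Proof:*

Part 1: By (5), $0\le\Delta_i\le2(y_i)_+$, so the sum in (4) is nonnegative. Thus

$$V(k)-V(k+1)\ge\|P\Delta(k)\|^2=N\|w(k+1)-w(k)\|^2.$$

Also $V(0)=N\beta^2-N\|w(0)\|^2$. Summation gives

$$\|w(0)\|^2+\sum_{l<k}\|w(l+1)-w(l)\|^2\le\beta^2.$$

By the Cauchy-Schwarz inequality,

$$\|w(k)\|^2\le(k+1)\beta^2. \tag{12}$$

If $T$ is finite, Lemma 1 gives $\|w(T)\|\ge\rho w_j(T)\ge\rho\beta\pi_j$. Together with (12), this proves (11).

Part 2: Take $m=r-2$ in (7), and let $v=H^{-1}\mathbf 1$. Define $f(x)=1$ if

$$\sum_{i=1}^m v_ix_i+\tfrac12(x_{r-1}-1)+\tfrac12x_r\ge0, \tag{13}$$

and $f(x)=-1$ otherwise. Adding a small positive constant to the left side removes all ties, so (1) is consistent.

The function is nondecreasing in $x_r$. At the inputs $(H_1,-1,\pm1)$ the left side of (13) equals $\pm\frac12$. This edge is pivotal, and hence $\pi_r\ge2/N$.

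Let $w$ be any solution, and write $w'=(w_1,\dots,w_m)^t$. The pivotal edge shows that $w_r>0$. For each $i$ one has $f(H_i,1,-1)=1$ and $f(-H_i,1,1)=-1$. Therefore

$$w_0+H_iw'+w_{r-1}-w_r>0>w_0-H_iw'+w_{r-1}+w_r,$$

which implies $H_iw'>w_r$. By (7),

$$\sqrt m\,\|w\|\ge uw'=\sum_i\alpha_iH_iw'\ge Kw_r.$$

Part 1 applies with $\rho=K/\sqrt m$, and yields

$$T+1\ge\frac{4K^2}{mN^2}\ge r^r2^{-O(r)}.$$

∎

## THE OPTIMUM STEP

An optimum step can be much longer than (5) permits, so the preceding proof does not apply. The table constructed next has exactly one positive residual at every iteration, which leaves the criterion function no influence on the iterates. An early solution will be excluded by showing that the nonzero coefficients in (7) cannot all be nearly equal.

Put

$$S=\sum_i\alpha_i,\qquad L=\sum_i\alpha_i^2.$$

Then $K\le S\le mK$ and $K^2\le L\le mK^2$.

*Lemma 2:* $\ KS/L\ge1+1/(4m)$.

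*Proof:* Let $\xi=\alpha/K\in[0,1]^m$, and round its entries to the nearest integers to obtain $\bar\xi\ne0$. Since $H$ is nonsingular, $\bar\xi H$ is a nonzero integer vector. On the other hand, $\xi H=u/K$. Comparing a component in which $\bar\xi H$ is nonzero gives

$$\sum_i|\xi_i-\bar\xi_i|\ge1-1/K\ge\tfrac12.$$

Since $\xi_i(1-\xi_i)\ge\frac12|\xi_i-\bar\xi_i|$, it follows that

$$KS-L=K^2\sum_i\xi_i(1-\xi_i)\ge\frac{K^2}4\ge\frac L{4m}.$$

∎

*Theorem II:* For every sufficiently large $r$ there is a linearly separable table of $r+3$ distinct inputs in $\{-1,1\}^r$ with the following property. For every $\beta>0$ and every sequence of optimum steps, algorithm (2) has $T\ge r^r2^{-O(r)}$.

*Proof:* Take $m=r-1$ in (7). Let $A$ have the following $m+4$ rows of length $m+2$:

$$
\begin{aligned}
A_i&=(H_i,\ H_{i1},\ H_{i1}),\qquad i=1,\dots,m,\\
A_{m+1}&=(1,\dots,1,\ -1,\ 1),\\
A_{m+2}&=(-1,\dots,-1,\ 1,\ 1),\\
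A_{m+3}&=(u,\ -1,\ -1),\\
A_{m+4}&=(u,\ -1,\ 1).
\end{aligned}\tag{14}
$$

The first $m+2$ rows are independent. Indeed, subtracting the first column from the last two makes their matrix block triangular. Its diagonal blocks are $H$ and the matrix with rows $(-2,0)$ and $(2,2)$. Since $u_1=-1$, the remaining rows satisfy

$$A_{m+3}=\sum_{i\le m}\alpha_iA_i,\qquad A_{m+4}=A_{m+3}+A_{m+1}+A_{m+2}. \tag{15}$$

The vector $w$ with $A_iw=1$ for $i\le m+2$ therefore solves (1). In particular, no two rows are opposite. They are distinct by (15), since $K>1$. Thus $A$ represents a separable table of $r+3$ distinct inputs, with the first entry of each row as its output.

By (15), the range of $Q$ is the plane spanned by

$$\lambda=(-\alpha,\,0,\,0,\,1,\,0)^t,\qquad \nu=(-\alpha,\,-1,\,-1,\,0,\,1)^t.$$

These vectors satisfy

$$\|\lambda\|^2=L+1,\qquad \|\nu\|^2=L+3,\qquad \lambda^t\nu=L. \tag{16}$$

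Write $y(0)=-\beta Q\mathbf 1=\beta(c\lambda+c'\nu)$. Taking inner products with $\lambda$ and $\nu$ gives

$$(L+1)c+Lc'=S-1,\qquad Lc+(L+3)c'=S+1.$$

Hence

$$c=\frac{3S-2L-3}{4L+3}<0,\qquad c'=\frac{2L+S+1}{4L+3}>0,\qquad c+c'=\frac{4S-2}{4L+3}>0.$$

The first inequality uses $3S\le3mK<2K^2\le2L$. So only component $m+4$ of $y(0)$ is positive.

Suppose that only component $i$ of a residual is positive. By (3), $\Delta$ is a multiple of the $i$th unit vector. The step (6) then projects the residual orthogonally onto the line $y_i=0$ in the range of $Q$. For $i=m+4$ this line is spanned by $\lambda$, whose only positive component is $m+3$. For $i=m+3$ it is spanned by $\nu$, whose only positive component is $m+4$.

By induction, for $k\ge1$ one has $y(k)=\beta\tau_k\lambda$ when $k$ is odd and $y(k)=\beta\tau_k\nu$ when $k$ is even. By (16),

$$\tau_1=\frac{S-1}{L+1},\qquad \frac{\tau_{k+1}}{\tau_k}\in\left\{\frac L{L+3},\frac L{L+1}\right\}. \tag{17}$$

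Put also $\tau_0=c+c'$, which is at least $\tau_1$. Now $\tau_1\ge(S/L)(1-2/K)$, and each ratio in (17) is at least $1-3/K^2$. For $0\le k\le K^2/(30m)$, Lemma 2 therefore gives

$$K\tau_k\ge\Big(1+\frac1{4m}\Big)\Big(1-\frac2K-\frac{3k}{K^2}\Big)\ge\Big(1+\frac1{4m}\Big)\Big(1-\frac1{5m}\Big)\ge1.$$

Choose $i\le m$ with $\alpha_i=K$. The component $b_i$ is never raised. For all these $k$ it follows that

$$A_iw(k)=b_i(k)+y_i(k)=\beta(1-K\tau_k)\le0.$$

Thus $T>K^2/(30m)\ge r^r2^{-O(r)}$. ∎

## SHARPNESS OF THE BOUNDS

The matching upper bounds combine the geometric convergence found by Ho and Kashyap [1] with the determinant estimate of Muroga, Toda and Takasu [9]. The argument is standard and is included to identify the exponent.

*Theorem III:* On every separable table of $r$ variables, complete or not, algorithm (2) has $T\le r^r2^{O(r)}$ under either of the following rules:

1) the limited step $\Delta=y_+$;

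2) the optimum step with $h_i=\phi(y_i)$, where $\phi$ is nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$.

*Proof:* Put $n=r+1$. A minimal face of the polyhedron $Aw\ge\mathbf 1$ contains a point $w^*$ obtained by solving a nonsingular square subsystem and setting any remaining variables to zero. Cramer's rule and Hadamard's inequality give $|w_j^*|\le n^{n/2}$. With $b^*=Aw^*$, put

$$G=1+\|b^*\|^2\le1+Nn^{n+2}.$$

Every residual is orthogonal to $b^*$, and $b^*\ge\mathbf 1$. Therefore

$$\|y_-\|\le y_-^tb^*=y_+^tb^*\le\|b^*\|\,\|y_+\|,$$

so that $V\le G\|y_+\|^2$.

Under rule 1, the decrease (4) is at least $\|y_+\|^2$. Under rule 2, the largest components of $h$ and $y$ occur at a common index, so the decrease is

$$\frac{(h^ty)^2}{\|Qh\|^2}\ge\frac{(\max_iy_i)^2}{N}\ge\frac{\|y_+\|^2}{N^2}.$$

In both cases $V(k+1)\le[1-1/(GN^2)]V(k)$. Finally, $V(0)\le N\beta^2$, and $V(k)<\beta^2$ implies $Aw(k)=b(k)+y(k)>0$. Hence $T\le1+GN^2\ln N$, and $N\le2^r$ finishes the proof. ∎

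If a margin is demanded, these estimates also apply function by function. For any complete separable table, let $W=\min\{\|w\|:Aw\ge\mathbf 1\}$. By (12), limited steps need at least $W^2/4-1$ iterations to reach $Aw\ge\frac12\beta\mathbf 1$. Taking $G=1+NW^2$ above shows that rule 1 reaches this margin within $\lceil(1+NW^2)\ln4N\rceil$ iterations.

The convergence proofs in [1,2] rest on condition (3) and the decrease of $V$. One may ask whether these two properties alone force the lower bounds. They do not.

*Theorem IV:* For every consistent real system (1), there is a sequence of at most $N-\operatorname{rank}A$ steps satisfying (3) along which $V$ decreases strictly to zero.

*Proof:* Call $z\ge0$ *independent* if the columns of $Q$ indexed by its support $E$ are linearly independent. It will first be shown, by induction on $|E|$, that every such $z$ has a chain

$$z=z^{(0)}\ge z^{(1)}\ge\dots\ge z^{(l)}=0,\qquad l\le|E|, \tag{18}$$

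with two properties: $\|Qz^{(k)}\|$ decreases strictly, and component $i$ is lowered only when $(Qz^{(k)})_i>0$.

The case of empty $E$ is immediate. Otherwise let $q$ minimize $q^tQq$ among nonnegative vectors supported in $E$ with sum one. Optimality and independence give $(Qq)_i\ge q^tQq>0$ for all $i\in E$. Rescale $q$ so that $q\le z$, with equality at some index in $E$.

The vector $z-q$ is independent and has smaller support. Take its chain $\zeta^{(k)}$, add $q$ to every member, and append $0$. Since $Qq$ is positive on $E$, the sign property is preserved, and it also holds for the last step. Moreover,

$$\|Q(\zeta^{(k)}+q)\|^2=\|Q\zeta^{(k)}\|^2+2(\zeta^{(k)})^tQq+\|Qq\|^2.$$

The first term decreases strictly and the second does not increase. The last step takes $\|Qq\|^2>0$ to zero. This proves (18).

By consistency, some $w$ has $z=Aw-b(0)\ge0$, and then $Qz=y(0)$. By Carathéodory's theorem for cones, there is an independent $z$ with $Qz=y(0)$. Put $b(k)=b(0)+z-z^{(k)}$. Then $y(k)=Qz^{(k)}$, and $l\le\operatorname{rank}Q=N-\operatorname{rank}A$. ∎

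These steps are constructed from a known solution, so Theorem IV is not a method for finding one.

## THE MULTICLASS ALGORITHM

The preceding bounds concern two classes. For three classes, the algorithm of [2] has an obstruction that no criterion or step length removes.

That algorithm assigns to class $j$ a vertex $e_j$ of a regular simplex centered at the origin, and starts with target $\beta e_j$ for each pattern of that class. Let $Y(x)$ be the residual row of a pattern $x$ in class $j$. Its target changes only if $Y(x)(e_j-e_i)>0$ for some $i\ne j$. If no target changes and the residual is nonzero, the classes are declared nonseparable.

*Example:* On $\{-1,1\}^3$ put $s=x_1+x_2+x_3$. Let classes 1, 2 and 3 be given by $s=3$, $s=-3$ and $|s|=1$. They are separated by the discriminant functions $s-2$, $-s-2$ and $0$.

The least squares affine fits to the three class indicators are

$$g_1=\frac{1+s}8,\qquad g_2=\frac{1-s}8,\qquad g_3=\frac34.$$

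With $\gamma=e_j^t(e_j-e_i)>0$, the initial residual of a pattern in class $j$ satisfies

$$Y(x)(e_j-e_i)=\beta\gamma\,[g_j(x)-g_i(x)-1]. \tag{19}$$

At $s=3$ the fits are $(\frac12,-\frac14,\frac34)$, and at $s=1$ they are $(\frac14,0,\frac34)$. The cases $s<0$ are symmetric. Every quantity (19) is therefore negative.

The algorithm stops at once and reports nonseparability, while its weights assign all eight patterns to class 3. Thus part 2 of Lemma 2 and part 1 of Theorem II in [2] fail as stated.

## CONCLUSION

From a constant initial vector, no criterion function lowers the worst-case number of iterations on switching functions below $r^r2^{-O(r)}$ under either step rule of Geary and Li. The quadratic criterion achieves $r^r2^{O(r)}$ under both. For limited steps the lower bound holds on a complete table, and for optimum steps on a table of $r+3$ entries. These bounds are compatible with the savings observed in [2] on particular problems.

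One case is not settled here. For optimum steps restricted to complete tables, Theorem III gives the upper bound, but no matching lower bound has been proved.
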